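# Two-Sided Price Manipulability in Sealed-Bid Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a first-price auction, a winner who learns the other bids can lower her price. In a second-price auction, the seller can raise the price by misreporting those bids. We extend the price manipulability metric studied by Brustle, Dütting and Sivan to both sides, and ask which sealed-bid auction is least manipulable. We consider $k$ units, $n>k$ unit-demand bidders with i.i.d. values distributed continuously on an interval, and monotone auctions in which only winners pay.

For efficient auctions and values of finite mean, we find the exact trade-off between the expected amounts by which the two sides can move prices. It is attained by a one-parameter format, the *soft-ceiling auction*.

For smooth distributions and $k\to\infty$ with $k/n$ bounded away from $1$, we find the asymptotic trade-off in percentage terms among all nearly efficient auctions. If the seller's manipulability must be of lower order than the buyers', the buyers' can be cut to about 44% of its first-price level and no further. If winners must pay their bids, the optimum for the average winner is about 62%, provided $k=\Theta(n)$ and the mean is finite.

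## 1 Introduction

First-price auctions are credible: a winner knows what she owes, so the seller cannot overcharge her [1]. In exchange, the winner usually pays more than she needed to. Brustle, Dütting and Sivan [6] measured this by the percentage by which a winner could have lowered her price. With $k$ units and truthful bids, the largest such percentage is $1-X_{(k+1)}/X_{(1)}$, where $X_{(j)}$ is the $j$-th highest value.

This expression has a second meaning. In the Vickrey auction every winner owes $X_{(k+1)}$, but the seller can charge the top bidder almost $X_{(1)}$ by inventing a rival bid. Switching between the two formats therefore passes control of the price from one side of the market to the other. We ask how much of this control can be removed by choosing some other format.

### 1.1 Our Approach

Fix an auction and an equilibrium, and let $p_i$ be the payment of a winner $i$. Let $\ell_i$ be the lowest price at which she could have won against the same rival bids. Let $h_i$ be the highest price the seller could charge her that is consistent with her own bid. The relative price changes available to the buyer and to the seller are
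$$\delta_i=1-\ell_i/p_i,\qquad \sigma_i=1-p_i/h_i .$$
We write $\delta_{\max}$ for the largest $\delta_i$, as in [6]. With sums taken over winners, we also use
$$\delta_{\rm avg}=\frac1k\sum_i\delta_i,\quad \sigma_{\rm avg}=\frac1k\sum_i\sigma_i,\quad B=\mathbb E\sum_i(p_i-\ell_i),\quad S=\mathbb E\sum_i(h_i-p_i).$$

The *soft-ceiling auction* is a Vickrey auction whose price is capped at $c$. A bidder who wants to outrank bids of $c$ may pledge a minimum payment instead, and pledges are ranked by size.

**Example 1.1 (Two uniform bidders).** Let $n=2$ and $k=1$, with values uniform on $[0,1]$. The first-price auction has $(B,S)=(1/6,0)$ and the second-price auction has $(0,1/3)$. By formula (4) below, a soft ceiling $c\le 1/2$ gives
$$B=\tfrac16-c^2+c^3,\qquad S=c^3 .$$
So a low ceiling takes much more from the buyers than it gives to the seller. At $c=1/3$ the total is $7/54$, less than in either standard format.

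We ask three questions. 1) When can manipulability vanish on both sides? 2) What is the exact trade-off between the two sides? 3) Does it help to give up a little efficiency?

### 1.2 Discussion

1) *Truthful bids or equilibrium bids?* Comparing formats requires equilibrium bids, and the choice matters. For exponential values and $k=\lceil\sqrt n\rceil$, the truthful first-price metric stays away from zero [6, Proposition 5.1], while the equilibrium metric tends to zero by our Proposition 5.1. The equivalence stated in [6, Proposition 6.1] therefore does not hold in general.

2) *How does $S$ relate to credibility?* Charging every winner $h_i$ is a safe deviation in the sense of [1], meaning that no single bidder can detect it. So $S$ is a lower bound on the seller's gain from safe deviations. In a soft-ceiling auction, $h_i$ is the same nondecreasing function of value for all bidders. Choosing other winners then does not help the seller, and $S$ equals that gain. Our frontier is thus also the exact frontier for approximate credibility.

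3) *Percentages or money?* All efficient auctions raise the same expected revenue, and $B$ divided by that revenue is the payment-weighted mean of the $\delta_i$. Our result for finite markets concerns $B$ and $S$. Our asymptotic results concern the expected ratios themselves.

### 1.3 Our Results

All results are for the class of auctions in Section 2. The allocation is monotone, only winners pay, and the lowest type gets zero utility. Auctions may be randomized and may treat bidders differently.

For a single unit, let $t_n$ be the median of the highest of $n$ values. Some sequence of efficient auctions has vanishing manipulability on both sides if and only if $t_n/t_{2n}\to1$ (Theorem 3.1). The median ratio of [6] thus governs the whole class of efficient auctions.

Our first main result is that soft-ceiling auctions form the Pareto frontier of $(B,S)$ among efficient auctions, for all $n>k$ and values of finite mean (Theorem 4.1). No regularity is needed. For a given $S$, the same auction minimizes both the expected price gain and the expected ex post regret of every buyer type. Neither standard format minimizes $B+\lambda S$ for any $\lambda>0$.

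Our second main result concerns $k\to\infty$, with $k/n$ bounded away from $1$ and a standard smoothness condition on the density $f$. Let $x$ be the price at which expected demand is $k$, and put
$$\varepsilon=\frac{\sqrt{k(1-k/n)}}{n\,x f(x)},\qquad \Psi(z)=\mathbb E(Z-z)^+,\quad Z\sim N(0,1).$$
Auctions are *nearly efficient* if their expected welfare loss is $o(kx\varepsilon)$. For $k=\Theta(n)$ this means $o(\sqrt n)$. Table 1 gives the optimal constants.

| Auctions | $\mathbb E[\sigma_{\rm avg}]/\varepsilon$ | Least limit of $\mathbb E[\delta_{\rm avg}]/\varepsilon$ | Attained by |
|---|---|---|---|
| First-price auction | $0$ | $\approx0.903$ | |
| Nearly efficient, winner-pays-bid | $0$ | $1/\sqrt\pi\approx0.564$ | two bids per bidder |
| Nearly efficient | $o(1)$ | $1/\sqrt{2\pi}\approx0.399$ | soft ceiling |
| Nearly efficient | $\le z+o(1)$ | $\Psi(z)$ | soft ceiling |

*Table 1. Large supply. Rows 1, 3 and 4 also hold for $\delta_{\max}$. Attainment in row 2 is proved for $k=\Theta(n)$ and finite mean.*

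Two features of the table may be unexpected. An asymptotically negligible $\sigma$ is worth a factor of $\sqrt2$ compared with $\sigma=0$. Also, slight inefficiency helps when winners pay their bids, but does not help once that requirement is dropped.

**Probabilistic participation.** Theorem 4.1 also holds when bidders participate independently with a common probability, and when there is a reserve price (Remark 4.1). It therefore covers Myerson's optimal allocation for regular distributions.

### 1.4 Related Work

**Relative price change.** The buyer's metric is due to Lavi, Sattath and Zohar [12], and [6] applied it to first-price auctions. Porter and Shoham [15] analyze a cheating seller in second-price auctions and cheating bidders in first-price auctions. These works study fixed formats.

**Credibility.** The closest result is the trilemma of Akbarpour and Li [1]. Among static optimal single-item auctions in which only winners pay, credibility forces the first-price auction and strategy-proofness forces the second-price auction. These are the endpoints of our frontier. Later work avoids the trilemma with cryptography [8], or proves versions for shill bids [11] and polymatroids [13]. We know of no earlier determination of the frontier between the endpoints.

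**Payment rules.** Bojko et al. [4] also optimize over payment rules with given interim payments, with revenue variance as the objective. Our proof of Theorem 4.1 is a majorization argument; see [10] for the general method. Ad exchanges have used soft *floors*, with first-price rules for low bids and second-price rules for high bids [2, 18]. A soft ceiling reverses that order. The auction of Section 6 is a form of priority service [17] and resembles the priority games of [3].

**Large auctions.** Swinkels [16] proves asymptotic efficiency of pay-as-bid auctions. Hartline, Shah and vonAllmen [9] show, under bounded support and a density lower bound, that the critical bid becomes deterministic. Both allow asymmetric bidders. For i.i.d. bidders we obtain the rate and constant of manipulability, and optimize them over formats. Our counting step is in the spirit of Border's inequalities [5].

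### 1.5 Open Questions

For nearly efficient winner-pays-bid auctions, we only locate the best constant for $\delta_{\max}$ between rows 1 and 2 of Table 1. We also do not know the exact frontier of the expected ratios when $k$ is fixed. Finally, it would be interesting to know how the frontier moves when a bounded number of bidding rounds is allowed.

## 2 Preliminaries

**Setting.** There are $k$ units and $n>k$ risk-neutral, unit-demand bidders. Values are i.i.d. with a continuous cdf $F$ that increases strictly from $0$ to $1$ on $V=(\underline v,\bar v)$, where $0\le\underline v<\bar v\le\infty$. We write $T=X_{(k+1)}$. The standard normal density and cdf are $\varphi$ and $\Phi$.

**Auctions.** An *auction* is a sealed-bid game with a pure Bayes–Nash equilibrium, written in direct form. It may use a random seed $\omega$ drawn by the seller. We require the following.

- There are at most $k$ winners. Bidder $i$ wins above a threshold $\theta_i(v_{-i},\omega)\in[\underline v,\infty]$ and loses below it.
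- Winners pay $p_i\ge0$ and losers pay nothing.
- Expected utility tends to zero at the lowest type.

Let $G_i$ be the cdf of $\theta_i$. By Myerson's payment identity [14], a type $v$ that is not an atom of $G_i$ has expected utility $\int_0^vG_i(t)\,dt$ and expected payment
$$P_i(v)=\int_0^v t\,dG_i(t).\tag{1}$$
Conversely, threshold allocations with these interim payments are incentive compatible. Integrals against $dG_i$ include their endpoints.

An auction is *efficient* if $\theta_i$ is the $k$-th highest rival value. We then drop the index $i$ and put $b(v)=\mathbb E[\theta\mid\theta\le v]$. This is the equilibrium bid of the first-price auction. It is continuous, strictly increasing and less than $v$. Every efficient auction has expected revenue $k\,\mathbb E[T]$.

**Relative price changes.** Formally, $\ell_i(v_{-i},\omega)$ is the infimum of $p_i$ over the winning reports of $i$. Likewise, $h_i(v_i)$ is the supremum of $p_i$ over the $(v_{-i},\omega)$ at which $v_i$ wins. We assume these functions are measurable. We read $0/0$ as $1$, and set $\delta_i=\sigma_i=0$ for losers. Note that $\delta_{\rm avg}\le\delta_{\max}$.

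### 2.1 General approach

Our lower bounds on ratios start from the fact that an uncertain threshold makes the price manipulable by at least one side. For $0<y\le v$ and $\lambda\in[0,1]$, define
$$I_i(\lambda,y,v)=\frac1y\int_0^y\min\{\lambda G_i(t),\,(1-\lambda)(G_i(v)-G_i(t))\}\,dt .$$
This quantity is nondecreasing in $v$.

**Lemma 2.1.** *In any auction, if $v\in V$ is not an atom of $G_i$ and $0<y\le v$, then*
$$\mathbb E[\delta_i+\lambda\sigma_i\mid v_i=v]\ge I_i(\lambda,y,v).$$

*Proof.* Drop the index $i$. We may assume $G(v)>0$. Let $h=h(v)$, and let $A$ be the event that type $v$ wins. If $h=\infty$, the left side is at least $\lambda G(v)$ and the claim holds. If $h=0$, then (1) makes $G$ constant on $[0,v]$, so $I=0$. Otherwise, on $A$ we have $\ell\le p\le h$, and so
$$\delta+\lambda\sigma\ge\frac{(p-\ell)+\lambda(h-p)}h=\frac{(h-\ell)-(1-\lambda)(h-p)}h .$$
Put $H(t)=G(\min\{t,v\})$. By (1),
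$$\mathbb E[(h-p)\mathbf 1_A]=\int_0^hH\,dt-\int_h^\infty(G(v)-H)\,dt.\tag{2}$$

We claim that $\mathbb E[(h-\ell)\mathbf 1_A]\ge\int_0^hH\,dt$. For $h\ge v$ this follows from (2) and $\ell\le p$. For $h\le\underline v$ the integral is zero. In the remaining case, take a type $u<h$ that is not an atom. It wins only within $A$ and then pays at least $\ell$, while $h-\ell\ge0$ throughout $A$. So the expectation is at least that type's utility $\int_0^uG\,dt$. Letting $u\uparrow h$ proves the claim.

Combining these bounds gives
$$\mathbb E[\delta+\lambda\sigma\mid v]\ge\frac1h\left[\lambda\int_0^hH\,dt+(1-\lambda)\int_h^\infty(G(v)-H)\,dt\right].$$
If $h\le y$, this is at least $I(\lambda,y,v)$. If $h>y$, drop the second term. Since $H$ is nondecreasing, its average over $[0,h]$ is at least its average over $[0,y]$, and the bound follows again. ∎

## 3 Warmup: A single unit

Following [6], define $t_n$ by $F(t_n)^n=1/2$.

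**Theorem 3.1.** *Let $k=1$. There are efficient auctions with $\mathbb E[\delta_{\max}+\sigma_{\rm avg}]\to0$ as $n\to\infty$ if and only if $t_n/t_{2n}\to1$.*

*Proof.* Here $G=F^{n-1}$. For $t\in[t_n,t_{2n}]$ and $v\ge t_{4n}$, we have $G(t)\ge1/2$ and $G(v)-G(t)\ge2^{-1/4}-2^{-1/2}-o(1)$. Also, $n(1-F(t_{4n}))\to(\ln2)/4$. Apply Lemma 2.1 with $\lambda=1/2$ and $y=t_{2n}$, integrate over $v\ge t_{4n}$, and sum over bidders. Every efficient auction then satisfies
$$\mathbb E[\delta_{\max}+\sigma_{\rm avg}]=\Omega(1-t_n/t_{2n}),$$
which proves necessity.

Conversely, suppose $t_n/t_{2n}\to1$. Iteration and monotonicity give $t_{\lfloor n/j\rfloor}/t_{jn}\to1$ for every fixed $j$. As in [6, Lemma 4.2], the two highest values lie in $[t_{\lfloor n/j\rfloor},t_{jn}]$ except with probability at most $2^{1-j/2}+(1-2^{-1/j})+o(1)$. Since $j$ is arbitrary, $X_{(2)}/X_{(1)}\to1$ in probability. The second-price auction has $\delta_{\max}=0$ and $\sigma_{\rm avg}=1-X_{(2)}/X_{(1)}$, so it has the required property. ∎

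## 4 Soft ceilings and the exact frontier

**Definition 4.1 (Soft-ceiling auction).** Fix $c\in[\underline v,\bar v]$. Each bidder submits either an *ordinary bid* in $(\underline v,c]$ or a *pledge* of any amount above $\underline v$. Pledges rank above ordinary bids, and each kind is ranked by amount. The top $k$ submissions win. The *clearing price* is the top losing submission, where a pledge counts as $c$. A winner pays the clearing price, or her own pledge if that is larger.

The choice $c=\underline v$ gives the first-price auction, and $c=\bar v$ gives the Vickrey auction. Let
$$m_c(v)=\max\{b(v),\min\{v,c\}\},$$
which is the median of $b(v)$, $c$ and $v$.

**Lemma 4.1.** *The soft-ceiling auction has an efficient equilibrium in which $h_i=m_c(v_i)$ and $\ell_i=m_c(\theta_i)$.*

*Proof.* Types $v\le c$ bid $v$. A type $v>c$ pledges the solution $a=a(v)$ of
$$\int_0^v\max\{a,\min\{t,c\}\}\,dG(t)=\int_0^vt\,dG(t).\tag{3}$$
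The left side is continuous and strictly increasing in $a\ge\underline v$. It is smaller than the right side at $a=\underline v$, and at least as large at $a=b(v)$. So there is a unique solution, and $a(v)\le b(v)$. If $b(v)\ge c$, then $a(v)=b(v)$. In all cases, $\max\{a(v),c\}=\max\{b(v),c\}$.

For $t>v$ we have $\max\{a(v),\min\{t,c\}\}<t$. Raising the upper limit in (3) therefore requires a larger $a$, so $a$ is strictly increasing. The allocation is thus efficient, and (3) is the payment identity. Hence no type gains by imitating another.

The function $a$ is continuous and tends to $\underline v$ as $v\downarrow c$. So the only unused submissions are pledges of at least $\sup a$. These do no better than the limit of imitating types $v\to\bar v$.

A winner pays $\max\{a(v_i),\min\{\theta_i,c\}\}$, where we set $a=0$ for ordinary bids. This is nondecreasing in $v_i$ and in $\theta_i$. Letting $\theta_i\uparrow v_i$ gives $h_i$, and letting $v_i\downarrow\theta_i$ gives $\ell_i$. ∎

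For the rest of this section, $F$ has finite mean. By Lemma 4.1 and (1), the soft-ceiling auction has
$$S(c)=n\int(m_c-b)\,G\,dF,\qquad B(c)=n\int(t-m_c(t))(1-F(t))\,dG(t).\tag{4}$$
Both are continuous on $[\underline v,\bar v]$ by dominated convergence. The function $S$ increases strictly from zero, and $B$ decreases strictly to zero.

The *price gain* of type $v$ is the expectation of $(p_i-\ell_i)\mathbf 1\{i\text{ wins}\}$ given $v_i=v$, averaged over $i$. Its *ex post regret* is $\mathbb E(v-\ell_i)^+$ minus its equilibrium utility, again averaged over $i$.

**Theorem 4.1.** *Let $F$ have finite mean. If an efficient auction has $S\le S(c)$, then every type's price gain and ex post regret are at least as large as under the soft ceiling $c$. In particular, $B\ge B(c)$. The Pareto frontier of $(B,S)$ over efficient auctions is therefore*
$$\{(B(c),S(c)):\underline v\le c\le\bar v\}.$$

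*Proof.* We first reduce the auction to two functions of one variable:
$$\ell(t)=\frac1n\sum_i\mathbb E[\ell_i\mid\theta_i=t],\qquad h(t)=\frac1n\sum_i\inf_{v>t}h_i(v).$$
They have four properties.

- (a) The function $h$ is nondecreasing, and $\ell\le h$ holds $G$-almost everywhere. Indeed, $\ell_i\le h_i(v)$ whenever $v>\theta_i$.
- (b) We have $h\ge b$. Indeed, $h_i(v)$ is at least the mean payment $b(v)$ of a winning type $v$, and $b$ is increasing.
- (c) We have $\int_0^v\ell\,dG\le\int_0^vt\,dG$ for all $v$, by (1) and $\ell_i\le p_i$.
- (d) We have $\int(h-m_c)\,G\,dF\le0$. Indeed, the monotone function $\inf_{v>t}h_i(v)$ is at most $h_i(t)$ at each of its continuity points. Hence $n\int(h-b)G\,dF\le S\le S(c)$.

Next, $G=\Lambda\circ F$, where $\Lambda$ is the cdf on $[0,1]$ with density $\Lambda'(u)\propto u^{n-k-1}(1-u)^{k-1}$. This density is log-concave, so $\Lambda/\Lambda'$ is nondecreasing. Thus
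$$G\,dF=w\,dG,\qquad w=(\Lambda/\Lambda')\circ F,$$
where $w$ is positive, continuous and nondecreasing on $V$.

The main step is to show that
$$D(v):=\int_0^v(\ell-m_c)\,dG\le0\quad\text{for all }v\in V.\tag{5}$$
The function $D$ is continuous on $[\underline v,\bar v)$. By (c), $D(v)\le0$ for $v\le c$, because $m_c(t)=t$ there. Suppose that $D$ takes some positive value, and let $v_0>c$ be the first point at which it takes that value.

Since $D(v_0)>D(c)$, property (a) gives a point $t\in(c,v_0)$ with $h(t)\ge\ell(t)>m_c(t)\ge c$. By monotonicity and (b),
$$h(v)\ge\max\{c,b(v)\}=m_c(v)\quad\text{for all }v\ge v_0 .$$
For $0\le u<w(v_0)$, let $v_u'=\inf\{v\in V:w(v)>u\}$. Then $v_u'<v_0$, so $D(v_u')<D(v_0)$. Using (a) and then Fubini's theorem,
$$\int(h-m_c)\,G\,dF\ \ge\int_{(\underline v,v_0]}(\ell-m_c)\,w\,dG=\int_0^{w(v_0)}\big(D(v_0)-D(v_u')\big)\,du>0 .$$
This contradicts (d), and (5) follows.

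The price gain of type $v$ is $P(v)-\int_0^v\ell\,dG$. By (5) it is at least $P(v)-\int_0^vm_c\,dG$, which is its value under the soft ceiling. Integrating over $v$ gives $B\ge B(c)$.

For regret, let $y=\sup\{t\in V:m_c(t)\le v\}$. By (5), taking a limit if $y=\bar v$,
$$\frac1n\sum_i\mathbb E(v-\ell_i)^+\ge\int_0^y(v-\ell)\,dG\ge\int_0^y(v-m_c)\,dG=\mathbb E(v-m_c(\theta))^+ .$$
Equilibrium utilities agree in all efficient auctions, so the claim about regret follows.

Finally, every value of $S$ up to $S(\bar v)$ equals some $S(c)$. An auction with larger $S$ is dominated by the Vickrey auction. ∎

**Corollary 4.1.** *Let $F$ have finite mean and let $\lambda>0$. Among efficient auctions, $B+\lambda S$ is minimized by a soft ceiling with $\underline v<c<\bar v$. The first-price and Vickrey auctions are both strictly worse.*

*Proof.* By Theorem 4.1 and continuity, some soft ceiling is optimal. Raising the ceiling from $c$ to $c'$ changes the objective by
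$$n\int(m_{c'}-m_c)\,\big(\lambda w-(1-F)\big)\,dG .$$
The second factor is positive near $\bar v$. It is negative near $\underline v$, where $w\to0$. For $c=\underline v$, the first factor is supported on $\{b<c'\}$, which shrinks to $\underline v$ as $c'\downarrow\underline v$. For $c'=\bar v$, it is supported on $(c,\bar v)$. So a small move away from either endpoint is a strict improvement. ∎

**Remark 4.1.** Suppose each bidder is present with probability $r$. Let the threshold be $\underline v$ when fewer than $k$ rivals are present, and let the clearing price be $\underline v$ when nobody loses. Then $G=\Lambda(1-r+rF)$ on $[\underline v,\bar v)$, with an atom at $\underline v$, and both expressions in (4) gain a factor $r$. The weight becomes $w=r^{-1}(\Lambda/\Lambda')(1-r+rF)$. It is still positive, continuous and nondecreasing, so the proofs of Lemma 4.1 and Theorem 4.1 apply as written. A reserve price is the case in which values below the reserve count as absent.

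## 5 Large supply

In this section and the next, $k\to\infty$ and $\rho=k/n\le1-\kappa$ for a constant $\kappa>0$. The distribution $F$ is fixed. It has a positive differentiable density $f$ on $V$ satisfying the condition of Csörgő and Révész [7]:
$$\sup_V\frac{F(1-F)|f'|}{f^2}=K<\infty .\tag{6}$$
Uniform, exponential and Pareto distributions all qualify. Let $Q(q)=F^{-1}(1-q)$, and put
$$x=Q(\rho),\qquad s=\sqrt{k(1-\rho)},\qquad \mu=\frac{\rho}{f(x)},\qquad \tau=\frac{\mu s}{k},\qquad \varepsilon=\frac\tau x .$$
Here $s$ is the standard deviation of demand at price $x$, and $\tau$ is the scale on which the Vickrey price fluctuates. Near efficiency means an expected welfare loss of $o(\mu\sqrt k)$. The following standard estimates are proved in the appendix.

**Lemma 5.1.**

1. *We have $\mu=O(x)$, and hence $\varepsilon=O(k^{-1/2})$.*
2. *If $\eta\to0$ and $x_\pm=Q((1\mp\eta)\rho)$, then $f\sim f(x)$ uniformly on $[x_-,x_+]$. Moreover, $|x_\pm-x|\sim\eta\mu$ and $x_\pm\sim x$.*
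3. *For the efficient threshold $\theta$, both $(\theta-x)/\tau$ and $(T-x)/\tau$ converge in law to $Z$. Their second moments are bounded for large $n$.*

Recall that convergence in law with bounded second moments implies convergence of expectations, uniformly over 1-Lipschitz test functions. In particular, $\mathbb E\theta$ and $\mathbb ET$ are both $x+o(\tau)$.

An inefficient auction can make some bidders' thresholds nearly deterministic. The next lemma shows that the remaining bidders must then absorb the fluctuations in demand.

**Lemma 5.2.** *For any nearly efficient sequence of auctions there are points $y=y_n$ such that, for every fixed $\lambda\in(0,1)$,*
$$(1-F(y))\sum_iI_i(\lambda,y,y)\ge\big(\varphi(\Phi^{-1}(\lambda))-o(1)\big)\,k\varepsilon .$$

*Proof.* Write the expected loss as $\xi\mu\sqrt k$, where $\xi\to0$. Let $\eta=\max\{\sqrt\xi,k^{-1/4}\}$, take $x_\pm$ as in Lemma 5.1, and put $y=Q((1-2\eta)\rho)$. Let $M$ count the unsold units, the winners with value below $x_-$, and the losers with value above $x_+$.

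We first show that $\mathbb EM=o(s)$. The realized welfare loss equals
$$T\cdot(\text{unsold units})+\sum_{i\text{ wins}}(T-v_i)^++\sum_{i\text{ loses}}(v_i-T)^+ .$$
By Chernoff bounds, $|1-F(T)-\rho|\le\eta\rho/2$ except with probability $e^{-\Omega(\sqrt k)}$. On that event, $T-x_-$ and $x_+-T$ both exceed $\eta\mu/3$, so the loss is at least $M\eta\mu/3$. In all cases $M\le k+\#\{i:v_i>x\}$, which has second moment $O(k^2)$. Applying Cauchy–Schwarz on the exceptional event gives
$$\mathbb EM\le3\sqrt{\xi k}+o(1)=o(s).$$
Counting the losers with value in $(x_+,y)$ also gives
$$\eta\rho\sum_i(1-G_i(y))\le\mathbb EM.\tag{7}$$

Next, consider
$$J=\sum_i\int_{x_-}^{x_+}\min\{\lambda G_i,(1-\lambda)(1-G_i)\}\,dF .$$
Since $G_i$ is monotone, there is a point $c_i\in[x_-,x_+]$ such that the first term is the minimum to the left of $c_i$ and the second is the minimum to its right. Hence
$$J=\lambda\,\mathbb E\#\{i\text{ wins}:x_-\le v_i\le c_i\}+(1-\lambda)\,\mathbb E\#\{i\text{ loses}:c_i<v_i\le x_+\}.$$
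Let $N=\#\{i:v_i>c_i\}$. The first count is at least $(k-N)^+-M$, and the second is at least $(N-k)^+-M$. Therefore
$$J\ge\mathbb E\big[\lambda(k-N)^++(1-\lambda)(N-k)^+\big]-o(s).$$

The variable $N$ is a sum of independent indicators whose means lie within $\eta\rho$ of $\rho$. Its variance is thus $(1+o(1))s^2$, and $(N-\mathbb EN)/s$ converges in law to $Z$. The expression inside the expectation is 1-Lipschitz in $N$. So, whatever the value of $\mathbb EN$,
$$\frac Js\ge\min_z\,\mathbb E\big[\lambda(z-Z)^++(1-\lambda)(Z-z)^+\big]-o(1)=\min_z\,[\lambda z+\Psi(z)]-o(1).$$
Since $\Psi(z)=\varphi(z)-z(1-\Phi(z))$, the minimum is attained where $1-\Phi(z)=\lambda$. It equals $\varphi(\Phi^{-1}(\lambda))$.

Finally, restrict the integral defining $I_i(\lambda,y,y)$ to $[x_-,x_+]$, where $dt=(1+o(1))\,dF/f(x)$. By (7), replacing each $G_i(y)$ by $1$ changes the sum of the resulting $dF$-integrals by at most $2\mathbb EM$. Thus
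$$(1-F(y))\sum_iI_i(\lambda,y,y)\ge(1-o(1))\,\frac{\rho}{xf(x)}\,(J-2\mathbb EM).$$
The lemma follows because $\rho s/(xf(x))=k\varepsilon$. ∎

**Theorem 5.1.** *Assume (6), $k\to\infty$ and $k/n\le1-\kappa$. Fix $z\ge0$.*

1. *Every nearly efficient sequence of auctions with $\mathbb E[\sigma_{\rm avg}]\le(z+o(1))\varepsilon$ satisfies*
$$\mathbb E[\delta_{\max}]\ge\mathbb E[\delta_{\rm avg}]\ge(\Psi(z)-o(1))\,\varepsilon .$$
2. *The soft-ceiling auction with $c=\mathbb E\theta+z\tau$ satisfies*
$$\mathbb E[\sigma_{\rm avg}]\le(z+o(1))\,\varepsilon,\qquad \mathbb E[\delta_{\max}]\le(\Psi(z)+o(1))\,\varepsilon .$$

*Proof.* For part 1, take $\lambda=1-\Phi(z)$. Integrate Lemma 2.1 over $v\ge y$, sum over bidders, and apply Lemma 5.2. This gives
$$\mathbb E[\delta_{\rm avg}]+\lambda\,\mathbb E[\sigma_{\rm avg}]\ge(\varphi(z)-o(1))\,\varepsilon .$$
The claim follows because $\varphi(z)-\lambda z=\Psi(z)$.

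For part 2, Lemma 5.1 gives $c=x+(z+o(1))\tau$, which lies in $V$ for large $n$. Since $b\le\mathbb E\theta\le c$, we have $m_c(v)=\min\{v,c\}$. Thus $\sigma_i\le1-p_i/c$ for every winner. Expected revenue is $k\,\mathbb ET$, so
$$\mathbb E[\sigma_{\rm avg}]\le\frac{c-\mathbb ET}{c}=(z+o(1))\,\varepsilon .$$

Let $\bar a\le c$ be the supremum of the pledges. Letting $v\to\bar v$ in (3) gives
$$\mathbb E(\bar a-\theta)^+=\mathbb E(\theta-c)^+ .$$
By Lemma 5.1, this says that $\Psi((x-\bar a)/\tau)=\Psi(z)+o(1)$. Since $\Psi$ is continuous and strictly decreasing, $\bar a=x-(z+o(1))\tau$.

Every winner has threshold $T$. Hence $\ell_i=\min\{T,c\}$ and $p_i\le\max\{\bar a,\ell_i\}$, so that $\delta_{\max}\le(\bar a-T)^+/\bar a$. By Lemma 5.1, the expectation of this bound is $(\Psi(z)+o(1))\varepsilon$. ∎

The efficiency hypothesis cannot be weakened from $o(\cdot)$ to $O(\cdot)$. Suppose $k=\Theta(n)$ and the mean is finite. Posting the price $x$ and rationing by index gives $\delta_i=\sigma_i=0$. Demand differs from $k$ by $O(\sqrt n)$ in expectation, so the welfare loss is $O(\sqrt n)$.

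For comparison, we compute the constant of the first-price auction.

**Proposition 5.1.** *Under the assumptions of Theorem 5.1, the first-price auction has $\mathbb E[\delta_{\max}]\sim\mathbb E[\delta_{\rm avg}]\sim\beta\varepsilon$, where $\beta=\int_{\mathbb R}\varphi^2/\Phi\approx0.903$.*

*Proof.* A winner has $\delta_i=1-b(T)/b(v_i)$, and $b\le\mathbb E\theta$. Since expected revenue is $k\,\mathbb ET$,
$$\frac{\mathbb ET-\mathbb E\,b(T)}{\mathbb E\theta}\le\mathbb E[\delta_{\rm avg}]\le\mathbb E[\delta_{\max}]\le\frac{\mathbb E\theta-\mathbb E\,b(T)}{\mathbb E\theta}.$$
It therefore suffices to show that $Y_n=(b(T)-x)/\tau$ has mean tending to $-\beta$.

Let $Z_n=(\theta-x)/\tau$. The monotone functions $u\mapsto\mathbb E[Z_n\mid Z_n\le u]$ converge pointwise to $-\varphi(u)/\Phi(u)$, and hence locally uniformly. Evaluating them at $(T-x)/\tau$ shows that $Y_n$ converges in law to $-\varphi(Z)/\Phi(Z)$, which has mean $-\beta$.

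It remains to check uniform integrability. Cauchy–Schwarz gives $|Y_n|=O(G(T)^{-1/2})$. The law of $T$ has density $(1-F)/\rho$ with respect to the law of $\theta$. Moreover, $G(\theta)$ is uniform and $q=1-F(\theta)$ is $\mathrm{Beta}(k,n-k)$. By Hölder's inequality,
$$\mathbb E[G(T)^{-3/4}]\le\|q/\rho\|_5\,\|G(\theta)^{-3/4}\|_{5/4}=O(1).$$
So $Y_n$ is bounded in $L^{3/2}$. ∎

## 6 Extension to winner-pays-bid auctions

An auction is *winner-pays-bid* if a winner's payment depends only on her identity and her own report. Equivalently, every $\sigma_i$ is identically zero. By (1), the only efficient auction of this kind is the first-price auction. Nearly efficient ones can do better.

**Theorem 6.1.** *Assume (6), $k\to\infty$ and $k/n\le1-\kappa$. Every nearly efficient sequence of winner-pays-bid auctions satisfies*
$$\mathbb E[\delta_{\rm avg}]\ge(1/\sqrt\pi-o(1))\,\varepsilon .$$
*If also $k=\Theta(n)$ and $F$ has finite mean, the bound is attained by nearly efficient auctions in which each bidder abstains or chooses one of two bids, and the highest bids win.*

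*Proof.* **Lower bound.** Take $y$ from Lemma 5.2. Fix a bidder with $G_i(y)>0$, since the others have $I_i(\lambda,y,y)=0$. By (1), a winning type $v$ that is not an atom pays $b_i(v)=\mathbb E[\theta_i\mid\theta_i\le v]$ whenever $G_i(v)>0$. This function is nondecreasing and right-continuous. So on the event $\theta_i\le y$ we have $\ell_i\le b_i(\theta_i)$ almost surely. For such a type $v>y$, it follows that
$$\delta_i\ge\frac{b_i(y)-b_i(\theta_i)}{y}\quad\text{on the event }\theta_i\le y .$$

Let $\theta',\theta''$ be independent copies of $\theta_i$ conditioned on $\theta_i\le y$. Then $b_i(y)=\mathbb E\theta''$ and $b_i(\theta')\le\mathbb E[\min\{\theta',\theta''\}\mid\theta']$. Therefore
$$\mathbb E[\delta_i\mid v_i=v]\ge\frac{G_i(y)}y\,\mathbb E(\theta''-\theta')^+=\frac1y\int_0^y\frac{G_i(t)\,(G_i(y)-G_i(t))}{G_i(y)}\,dt .$$
The right side equals $2\int_0^1I_i(\lambda,y,y)\,d\lambda$, by the identity
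$$2\int_0^1\min\{\lambda u,(1-\lambda)u'\}\,d\lambda=\frac{uu'}{u+u'} .$$
Integrate over $v>y$ and sum over bidders. Lemma 5.2 and Fatou's lemma give
$$\liminf\frac{\mathbb E[\delta_{\rm avg}]}\varepsilon\ge2\int_0^1\varphi(\Phi^{-1}(\lambda))\,d\lambda=2\int_{\mathbb R}\varphi^2=\frac1{\sqrt\pi}.$$

**Construction.** Let $\eta=k^{-1/3}$ and take $x_\pm$ as in Lemma 5.1. Call a bidder *firm* if $v_i>x_+$ and *standby* if $x_-<v_i\le x_+$. The others abstain. Serve firm bidders in decreasing order of index, and then standby bidders in increasing order of index, while units remain.

Each threshold lies in $\{x_-,x_+,\infty\}$. The probability $g_i=\Pr[\theta_i=x_-]$ is nonincreasing in $i$, and $g_i'=\Pr[\theta_i\le x_+]$ is nondecreasing in $i$. In accordance with (1), a standby winner pays $x_-$ and a firm winner pays
$$x_-+(x_+-x_-)(1-g_i/g_i').$$
This amount is at least $x_-$ and is nondecreasing in $i$. So the highest bids win, and the seller cannot gain by choosing other winners either.

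We have $\delta_i>0$ only if $i$ is firm and $\theta_i=x_-$. In that case $\delta_i\le(x_+-x_-)(1-g_i)/x_-$. By Lemma 5.1,
$$k\,\mathbb E[\delta_{\rm avg}]\le(1+o(1))\,\frac{2\eta\rho\mu}x\sum_ig_i(1-g_i).\tag{8}$$

Now $g_i=\Pr[N_i<k]$, where $N_i$ counts the other firm bidders and the standby bidders of smaller index. This is a sum of independent indicators with variance $(1+o(1))s^2$, uniformly in $i$. The points $z_i=(k-\mathbb EN_i)/s$ are equally spaced, with gap $2\eta\rho/s\to0$. The Berry–Esseen theorem gives $g_i=\Phi(z_i)+o(1)$ uniformly, and Chebyshev's inequality gives $g_i(1-g_i)\le\min\{1,2/z_i^2\}$. Comparing with a Riemann sum,
$$\frac{2\eta\rho}s\sum_ig_i(1-g_i)\le\int_{\mathbb R}\Phi(1-\Phi)+o(1)=\frac1{\sqrt\pi}+o(1).$$
Since $\mu s/x=k\varepsilon$, inequality (8) gives the required bound.

It remains to check near efficiency. Suppose there are at most $k$ firm bidders and at least $k$ bidders who are firm or standby. Then only standby bidders can be misallocated, so the loss is at most $x_+-x_-$ times their number. This contributes $O(\eta^2\mu k)=O(\mu k^{1/3})$ in expectation.

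By Chernoff bounds, the remaining event has probability $e^{-\Omega(k^{1/3})}$, even conditionally on any one value. It contributes at most $n\,\mathbb E[v_1]\,e^{-\Omega(k^{1/3})}=o(1)$. As $\mu=\Theta(1)$ when $k=\Theta(n)$, the total loss is $o(\mu\sqrt k)$. ∎

## 7 Conclusion

For i.i.d. bidders and efficient auctions in which only winners pay, the first-price and Vickrey auctions are the two ends of a single frontier, and soft ceilings trace the rest of it. With large supply and smooth distributions, the scale of the frontier is set by fluctuations in demand. A nearly efficient auction can move those fluctuations between bidders, but asymptotically it cannot improve on a soft ceiling.

## A Appendix

### A.1 Proof of Lemma 5.1

We have $|Q'(q)|=1/f(Q(q))$. By (6), the derivative of $\log|Q'(q)|$ is at most $K/(q(1-q))$ in absolute value. Integrating gives
$$R(q)^{-K}\le\frac{Q'(q)}{Q'(\rho)}\le R(q)^K,\qquad R(q)=\max\left\{\frac{q(1-\rho)}{\rho(1-q)},\frac{\rho(1-q)}{q(1-\rho)}\right\}.\tag{9}$$

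For part 1, $R$ is bounded on $[\rho,(1+\kappa/2)\rho]$ by a constant depending only on $\kappa$. Integrating $|Q'|$ over this interval gives $x=\Omega(\rho|Q'(\rho)|)=\Omega(\mu)$.

For part 2, $R\to1$ uniformly on $[(1-\eta)\rho,(1+\eta)\rho]$. The claims follow from (9) and part 1.

For part 3, let $q$ be $1-F(\theta)$ or $1-F(T)$. Then $q$ has the law of $\Gamma_1/(\Gamma_1+\Gamma_2)$ for independent gamma variables. Here $\Gamma_1$ has shape $k$ or $k+1$ respectively, and $\Gamma_2$ has shape $n-k$. Write
$$\frac{n(q-\rho)}s=\frac{(1-\rho)\Gamma_1-\rho\Gamma_2}{s}\cdot\frac n{\Gamma_1+\Gamma_2}.$$
The numerator of the first factor has mean $O(1)$ and variance $s^2+O(1)$. That factor converges in law to $Z$, and each of its moments is bounded.

A gamma variable divided by its growing shape tends to $1$ in probability, and each fixed positive or negative moment of the quotient is eventually bounded. It follows that $n(q-\rho)/s$ converges in law to $Z$ with bounded fourth moment. Since
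$$\frac{q(1-\rho)}{\rho(1-q)}=\frac{\Gamma_1/k}{\Gamma_2/(n-k)},$$
it also follows that $R(q)\to1$ in probability, with each fixed moment eventually bounded.

By the mean value theorem, for some $q^*$ between $q$ and $\rho$,
$$\frac{Q(q)-x}\tau=-\frac{n(q-\rho)}s\cdot\frac{Q'(q^*)}{Q'(\rho)} .$$
By (9), the last ratio lies between $R(q)^{-K}$ and $R(q)^K$. Convergence in law follows, and Cauchy–Schwarz bounds the second moment. ∎
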